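\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{parametrization}{Parametrization}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\negl}{\mathrm{negl}}

\title{Vision Transformers learn spatial structure: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

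\begin{abstract}
Vision Transformers (ViTs) are not told which patches of an image belong together, yet they find out during training. Jelassi, Sander and Li studied this for a one-layer ViT with positional attention. Their main theorem states that gradient descent recovers a hidden partition of the patches and generalizes. Together with its finite-sample version, it takes more than fifty lemmas. We give a self-contained proof with five lemmas and one proposition. The central observation is that raising the attention logits inside the parts increases the margin of every typical input. A perceptron-type argument then drives the loss down, and a small loss forces these logits above the logits between parts. The same estimate bounds the negative curvature of the loss, which handles random initialization and finite samples. We obtain the population theorem at every time past a polynomial threshold, and the finite-sample theorem on every polynomial horizon.
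\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} treat their input as a set of tokens and must learn how the tokens are related. In computer vision, the positional encodings of a trained ViT reflect the geometry of the image, although they start from noise \cite{vit}. Jelassi, Sander and Li \cite{jsl} proposed a model of this phenomenon. The patches are split into hidden sets, one set carries the label, and the attention matrix depends only on positions. Their main result is that gradient descent (GD) on the population risk generalizes and makes each patch attend most to its own set \cite[Theorem~4.1]{jsl}. They call the latter property \emph{patch association}, and extend the result to the empirical risk \cite[Theorem~4.2]{jsl}.

Their argument follows the trajectory through three events under a running induction hypothesis. It splits the attention gradient into twelve cases and uses tensor power estimates for the growth of the weights. It then compares the empirical gradient, term by term, with that of an auxiliary process.

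\paragraph{Contributions.} How much of the trajectory does one need to know? We show that little more is needed than the fact that one logit increases.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item[--] In Section~\ref{sec:setting}, we recall the setting and make explicit the relations between parameters that \cite{jsl} uses inside its proofs.
\item[--] In Section~\ref{sec:ideal}, we prove the population theorem, with no upper bound on the number of iterations (Theorem~\ref{thm:ideal}). One count on a fixed input (Lemma~\ref{lem:count}) replaces the case analysis, and one telescoping sum replaces the growth estimates.
\item[--] In Section~\ref{sec:real}, we prove the finite-sample theorem on every polynomial horizon (Theorem~\ref{thm:real}). The same count bounds the Hessian from below, so a single scalar recursion replaces the coupling.
\end{itemize}

\paragraph{Notation.} We write $[D]=\{1,\dots,D\}$ and use bold letters for vectors and matrices. Asymptotics are for $d\to\infty$, and all statements assume that $d$ is large. A quantity is \emph{negligible}, written $\negl$, if its absolute value is $d^{-\omega(1)}$. Error terms are uniform over the inputs, parameters and times under discussion.

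\section*{Related work}

\paragraph{Training dynamics of attention.} The model, the theorems and the reduction to three scalars by symmetry are due to \cite{jsl}. So is the idea of comparing the empirical iterates with a symmetric sequence. Later analyses treat shallow ViTs on majority-vote data \cite{li}, group-sparse classification \cite{zmc} and regression on bilinear teachers \cite{zzgc}. They concern other distributions, and we know of no other proof of the theorems of \cite{jsl}.

\paragraph{Perceptron arguments.} A direction that improves all margins bounds the number of mistakes \cite{novikoff}. For the logistic loss, it bounds the sum of the loss derivatives along the trajectory; see for instance \cite{jt}. We apply this idea to the within-set attention logit.

\paragraph{Stability of gradient descent.} Only negative curvature separates nearby trajectories \cite{rr}. For the logistic loss this curvature scales with the loss, a fact used for shallow networks \cite{tt} and for attention \cite{deora}. Glasgow, Wu and Bruna \cite{gwb} obtain polynomial error growth in mean-field networks by bounding a local Hessian by a velocity. Section~\ref{sec:real} follows the same principle.

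\section{Setting for patch association}\label{sec:setting}

We first describe the data, then the model and its training.

\begin{assumption}[Data]\label{ass:data}
The set $[D]$ is partitioned into sets $\cS_1,\dots,\cS_L$ of size $C$, and $\bm w^*\in\mathbb R^d$ is a unit vector. Draw a uniform label $y\in\{\pm1\}$ and a uniform \emph{signal set} among the $\cS_\ell$. Let $z_j=1$ on the signal set. Elsewhere, let $z_j$ be $1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. The patches are
\[
\bm X_j=yz_j\bm w^*+\bm\xi_j,\qquad \bm\xi_j\sim\mathcal N\big(0,(\mathbf I-\bm w^*\bm w^{*\top})/d\big).
\]
All draws are independent. The labeling function $f^*(\bm X)$ adds up those sums $\sum_{j\in\cS_\ell}\langle\bm w^*,\bm X_j\rangle$ whose absolute value exceeds $0.9C$.
\end{assumption}

\paragraph{The model.} Fix an odd integer $p\ge3$ and let $\sigma(x)=x^p+\nu x$. The ViT is
\[
F(\bm X)=\sum_{i=1}^D\sigma\Big(\sum_{j=1}^DW_{ij}\langle\bm v,\bm X_j\rangle\Big),\qquad W_{ij}=\frac{De^{A_{ij}}}{\sum_re^{A_{ir}}}.
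\]
The diagonal entries of $\bm A$ are frozen at $\beta$. The parameter $\bth$ consists of $\bm v$ and the off-diagonal entries of $\bm A$, with the Euclidean norm.

\begin{definition}[Patch association]
The model performs patch association if, for all $\ell$ and $i\in\cS_\ell$, the $C$ largest entries in row $i$ of $\bm A$ are those indexed by $\cS_\ell$.
\end{definition}

\begin{assumption}[Scaling]\label{ass:scale}
Let $k=qD$ and $K=k\log d$. We take $d=\poly(D)$, $C=\polylog(d)$, $k=\poly(C)$, $\beta=\mathrm{polyloglog}(d)$ and $\nu=1/\poly(d)$, with degrees such that
\[
k=\Omega(C^2),\qquad K=o(C^p),\qquad e^\beta=(\log d)^{\omega(1)},\qquad \nu\le D^{-3p}.
\]
For the empirical risk only, we also take $d\ge D^{p+8}$.
\end{assumption}

These are the scalings of \cite{jsl}, where the degrees are left implicit. The condition $k=\Omega(C^2)$ is its low signal-to-noise regime: if $k=o(C^2)$, the linear classifier $\sum_j\langle\bm w^*,\bm X_j\rangle$ generalizes, contrary to its Theorem~3.1. The condition $K=o(C^p)$ is used in the last line of the proof of its Lemma~D.5, and Appendix~\ref{app:need} shows that the theorem is false without a condition of this kind. Its Lemma~G.3 uses that $e^\beta$ dominates $\poly(C)\log d$, and its Lemma~E.11 that $\poly(D)/\sqrt d$ is small. Our bound on $\nu$ fixes the degree in $1/\poly(d)$. Lastly, the definition of the model in \cite{jsl} displays a factor $1/\sqrt d$ in the softmax. The analysis in its Section~4.1 and Appendices~D and~G has no such factor, and we follow the analysis.

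\paragraph{Learning problems.} The \emph{idealized} problem is to minimize $\cL(\bth)=\E\log(1+e^{-yF(\bm X)})$. The \emph{realistic} problem is to minimize the average $\widehat\cL$ of the same loss over $N$ independent samples. In both, we run $T$ steps of GD with learning rate $\eta$.

\begin{parametrization}\label{param}
Let $c$ be a large constant, depending only on $p$ and the degrees in Assumption~\ref{ass:scale}. Take any $0<\eta\le d^{-c}$ and any $T\ge d^c/\eta$.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Idealized case: start from $\bm v=\nu^{1/(p-1)}\bm w^*$ and $A_{ij}=0$ for $i\ne j$.
\item Realistic case: start from $\bth\sim\mathcal N(0,\omega_0^2\mathbf I)$ with $\omega_0\le d^{-c}$.
\end{enumerate}
\end{parametrization}

\section{Learning spatial structure via a perceptron argument}

We treat the idealized process first, allowing small errors in its gradients. The realistic process will then be covered by the same analysis.

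\subsection{The idealized process}\label{sec:ideal}

\begin{theorem}\label{thm:ideal}
Run GD on $\cL$ as in Parametrization~\ref{param}. For every $T\ge d^c/\eta$, the model at time $T$
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item performs patch association;
\item satisfies $\Prob[f^*(\bm X)F(\bm X)>0]\ge1-1/d$.
\end{enumerate}
\end{theorem}

We state the steps and deduce the theorem here. The steps are proved in Appendix~\ref{app:ideal}.

\paragraph{Typical inputs.} Since $F$ and $f^*$ are odd, we may multiply $\bm X$ by $y$ and assume $y=1$. Put
\[
g=\frac1{1+e^{F}},\qquad G=\E g,\qquad\text{so that}\qquad-\nabla\cL=\E[g\nabla F].
\]
Call a nonzero entry of $\bm z$ outside the signal set \emph{crowded} if its set contains another nonzero entry. Call $\bm z$ \emph{typical} if it has at most $K$ nonzero entries, of which at most $\sqrt C$ are crowded. Then
\begin{equation}\label{eq:typ}
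\Prob[\|\bm z\|_1>K]\le d^{-\omega(k)},\qquad \Prob[\bm z\text{ is not typical}]=\negl.
\end{equation}
Indeed, more than $K/2$ entries outside the signal set are nonzero with probability at most $(2ek/K)^{K/2}$. Otherwise, reveal their positions one at a time. Each lands in an occupied set with probability at most $KC/D$, so $\sqrt C/2$ or more do so with probability at most $(K^2C/D)^{\sqrt C/2}$. As $f^*>0$ on typical inputs,
\begin{equation}\label{eq:err}
\Prob[f^*F\le0]\le\cL/\log2+\negl.
\end{equation}

\paragraph{Symmetries.} The risk $\cL$ is invariant under the permutations of $[D]$ that preserve the partition, acting on $\bm A$. It is also invariant under $\bm v\mapsto2\langle\bm v,\bm w^*\rangle\bm w^*-\bm v$. These isometries have a common fixed subspace $\Sigma$, on which
\[
\bm v=\alpha\bm w^*,\qquad A_{ij}=\gamma\ \text{ for $i\neq j$ in one set},\qquad A_{ij}=\rho\ \text{ for $i,j$ in different sets}.
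\]
For $\bth\in\Sigma$, invariance shows that $\nabla\cL(\bth)\in\Sigma$ and that $\nabla^2\cL(\bth)$ preserves $\Sigma$ and $\Sigma^\perp$. We write $\dot\alpha,\dot\gamma,\dot\rho$ for the coordinates of $-\nabla\cL(\bth)$, and $\dot\beta=-\partial\cL/\partial A_{ii}$ for the derivative that GD ignores.

On $\Sigma$, the matrix $\bm W$ has three values $\Lambda,\Gamma,\Xi$, proportional to $e^\beta,e^\gamma,e^\rho$. Its rows and columns sum to $D$. Let
\[
M=\Lambda+(C-1)\Gamma,\qquad h_i=\sum_jW_{ij}z_j,\qquad\bar h_i=\sum_jW_{ij}|z_j|,\qquad s=\sum_jz_j.
\]
Then $F=\alpha^p\sum_ih_i^p+\nu\alpha Ds$. This is an odd function of $\bm z$ alone, invariant under the permutations above. When $\alpha>0$,
\begin{equation}\label{eq:mono}
\text{raising one $z_j$ by $1$ raises $F$ by at least }\tau:=\alpha^p\max(1,\Gamma)^p,
\end{equation}
because $(x+a)^p-x^p\ge2^{1-p}a^p$ for $a\ge0$ and $\sum_iW_{ij}^p\ge\max(D,(C-1)\Gamma^p)$.

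Since $\E[gz_j]$ does not depend on $j$, the linear part of $\sigma$ drops out of the attention gradient. We record this gradient and a majorant:
\begin{equation}\label{eq:grad}
-\frac{\partial\cL}{\partial A_{ij}}=p\alpha^pW_{ij}\,\E\Big[gh_i^{p-1}\Big(z_j-\frac{h_i}D\Big)\Big],\qquad
H_{ij}:=|\alpha|^pW_{ij}\,\E\Big[g\bar h_i^{p-1}\Big(|z_j|+\frac{\bar h_i}D\Big)\Big].
\end{equation}
Thus $|\partial\cL/\partial A_{ij}|\le pH_{ij}$.

\paragraph{Driving the loss down.} The value vector only needs to stay in a polynomial range.

\begin{lemma}\label{lem:alpha}
Let $\bth\in\Sigma$. If $|\alpha|\le D^{-3}$, then $\dot\alpha\ge\nu+\alpha^{p-1}$. If $\alpha\ge D^2$, then $\dot\alpha\le0$.
\end{lemma}

The next lemma is the core of the proof. By symmetry, each expectation in \eqref{eq:grad} equals its average over all pairs $(i,j)$ of the same type. We evaluate that average on each typical input, so we never need to know how the weight $g$ is distributed. Define
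\[
\cR=\big\{\bth\in\Sigma:\ |\alpha|\le2D^2,\ |\rho|\le1,\ -1\le\gamma\le\tfrac12\log D+1\big\},\qquad
\kappa=G|\alpha|^p\,\Gamma M^{p-1}C/D.
\]

\begin{lemma}\label{lem:count}
On $\cR$ we have $\kappa\ge G|\alpha|^p/D$, and the following hold up to negligible additive errors.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\dot\gamma=(p+o(1))\operatorname{sign}(\alpha)\kappa$. Moreover, $H_{ij}=O(\kappa)$ for $i\ne j$ in one set, and $H_{ij}=o(\kappa/\log d)$ for $i,j$ in different sets.
\item If $\gamma\ge\frac12\log D-1$ and $\alpha\ge D^{-3}/2$, then $\dot\alpha\ge D\kappa$. If in addition $\alpha\ge1$, then $\kappa$ is negligible.
\end{enumerate}
\end{lemma}

So $\gamma$ grows at rate at least $G/\poly(d)$ but travels a distance of only $O(\log d)$. Hence $G$ must become small. To state this, fix a polynomial $Q=Q(d)\ge dD^{4p}/\nu$ with the following properties for $\|\bm v\|\le3D^2$ and all $\bm A$:
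\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item[--] the first two derivatives of $\cL$ have norm at most $Q$;
\item[--] if all $\|\bm\xi_j\|\le2$, then $|F|,\|\nabla F\|\le Q$, and the first three derivatives of $\log(1+e^{-F})$ in $\bth$ have norm at most $Qg$.
\end{itemize}
Such a $Q$ exists because the derivatives of the softmax are bounded uniformly in $\bm A$, and the first three derivatives of $\log(1+e^{-x})$ are at most $1/(1+e^x)$ in absolute value. Put $\delta=Q^{-3}$, and take $c$ large enough that $d^c\ge Q^4$. A subscript $t$ denotes evaluation at $\bth_t$.

\begin{proposition}\label{prop:dyn}
Let $\eta\le\delta$, $Q^4\le\eta T\le\poly(d)$ and $n\le T$. Suppose that $\bth_0,\dots,\bth_n\in\Sigma$ satisfy $-\delta\le\alpha_0\le D^{-3}$, $|\gamma_0|,|\rho_0|\le\delta$ and
\[
\bth_{t+1}=\bth_t-\eta\big(\nabla\cL(\bth_t)+\bm e_t\big),\qquad\|\bm e_t\|\le\delta\widetilde G_t,\qquad\widetilde G_t:=G_t+\frac1{\eta T}.
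\]
Then $\bth_0,\dots,\bth_n\in\cR$ and, with constants independent of $T$,
\begin{equation}\label{eq:sums}
\sum_{t<n}\eta\kappa_t=O(\log d),\qquad\sum_{t<n}\eta\widetilde G_t\le Q,\qquad\sum_{t<n}\eta G_t|\alpha_t|^{p-2}=O(D^7\log d).
\end{equation}
If $n=T$, then $\alpha_T\ge D^{-3}/2$ and $\cL(\bth_T)\le1/Q$.
\end{proposition}

\paragraph{From small loss to patch association.} The gap between the logits can be read from the loss.

\begin{lemma}\label{lem:static}
If $\bth\in\Sigma$, $\alpha>0$ and $\cL(\bth)\le1/d$, then $\gamma-\rho\ge\frac1{2p}\log D$ and $\alpha\Gamma\ge C^{-2}$.
\end{lemma}

Patch association on $\Sigma$ means $\rho<\min(\beta,\gamma)$, so the results above already prove Theorem~\ref{thm:ideal} when $\eta T$ is polynomial. The last lemma serves only to keep $\rho<\beta$ at later times, when atypical inputs can dominate the gradient.

\begin{lemma}\label{lem:diag}
Under the hypotheses of Lemma~\ref{lem:static}, if $\gamma\ge\beta+1$, then $\dot\beta\ge e^{\beta-\gamma}\dot\gamma$.
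\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Apply Proposition~\ref{prop:dyn} with $\bm e_t=0$ and horizon $T_1=\lceil Q^4/\eta\rceil$. For all $t\ge T_1$, Lemma~\ref{lem:alpha} keeps $\alpha_t$ in $[D^{-3}/2,2D^2]$, since steps there have length at most $\eta Q$. The Hessian is thus bounded by $Q\le1/\eta$, so the loss does not increase and stays below $1/Q$. Now \eqref{eq:err} gives the second claim, and Lemma~\ref{lem:static} gives $\gamma_t>\rho_t$.

It remains to bound $\rho_t$. Consider
\[
V=(D-C)\rho+(C-1)\gamma-e^{\beta-\gamma}.
\]
Shift invariance of the softmax gives $\dot\beta+(C-1)\dot\gamma+(D-C)\dot\rho=0$. If $\gamma_t\ge\beta+1$, the concavity of $V$ and Lemma~\ref{lem:diag} yield
\[
V_{t+1}-V_t\le\eta\big(-\dot\beta_t+e^{\beta-\gamma_t}\dot\gamma_t\big)\le0.
\]
If $\gamma_t<\beta+1$, then $\rho_t\le-2$ by Lemma~\ref{lem:static}, and so $V_{t+1}<0$. Hence $V_t\le\max(V_{T_1},0)\le D+C\log D$ for all $t\ge T_1$. When $\gamma_t\ge\beta+1$, this gives $\rho_t\le(V_t+1)/(D-C)\le2$. In both cases $\rho_t<\beta$.
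\end{proof}

\subsection{Passing to the realistic process}\label{sec:real}

\begin{theorem}\label{thm:real}
Run GD on $\widehat\cL$ as in Parametrization~\ref{param}, with $\eta T$ bounded by an arbitrary polynomial in $d$. Use any polynomial number $N\ge d^c(\eta T)^2$ of samples. With probability $1-\negl$, both conclusions of Theorem~\ref{thm:ideal} hold at time $T$.
\end{theorem}

We project the iterates onto $\Sigma$. The projections obey Proposition~\ref{prop:dyn} as long as the iterates stay close to $\Sigma$. The distance to $\Sigma$ is amplified only by negative curvature, which is governed by the same quantities $H_{ij}$ as the gradient.

\begin{lemma}\label{lem:curv}
For $\bth\in\cR$, the eigenvalues of $\nabla^2\cL(\bth)$ on $\Sigma^\perp$ are at least $-\lambda$, where
\[
0\le\lambda=O\big(\kappa+G|\alpha|^{p-2}D^{p+1}/d\big)+\negl.
\]
\end{lemma}

By \eqref{eq:sums}, $\sum_t\eta\lambda_t=O(\log d)$. The initialization and sampling errors therefore grow by at most a polynomial factor. Appendix~\ref{app:real} gives the proofs.

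\section*{Conclusion and limitations}

Patch association follows from a count on one input, a telescoping sum and a lower bound on the loss. We have kept the simplifications of \cite{jsl}: one layer, positional attention and a large frozen diagonal.

Theorem~\ref{thm:ideal} has no upper bound on $T$. In Theorem~\ref{thm:real}, the sample size grows with the horizon, and we prove nothing about $T\to\infty$ with a fixed sample. The parametrization of \cite{jsl} states no upper bound on $T$ in that case either. Its proof, however, uses $\log T\le\polylog(d)$ (Lemma~D.12) and treats the empirical errors as constant after a polynomial horizon (Lemmas~E.11 and~E.15). Whether patch association survives unlimited training on a fixed sample is, to our knowledge, open.

\appendix

\section{Proofs for the idealized process}\label{app:ideal}

\subsection{The value vector stays in a polynomial range}

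\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
By symmetry we may fix the signal set.

\emph{Small $\alpha$.} Let $|\alpha|\le D^{-3}$ and $R=\nu+\alpha^{p-1}$. We have $\partial_\alpha F=p\alpha^{p-1}\sum_ih_i^p+\nu Ds$. Each $h_i$ is a constant $m_i\ge0$ plus a symmetric variable, so $\E h_i^p\ge m_i^p$. Since $\sum_im_i=DC$ and $\E s=C$, we get $\E\,\partial_\alpha F\ge DR$. Also, $|h_i|\le D$ gives
\[
|\partial_\alpha F|\le pD^{p+1}R,\qquad|g-\tfrac12|\le|F|/4\le D^{p+1}|\alpha|R/4\le D^{1-2p}.
\]
Therefore $\dot\alpha=\E[g\,\partial_\alpha F]\ge R(D/2-pD^{2-p})\ge R$.

\emph{Large $\alpha$.} Let $\alpha\ge D^2$, so that $\tau\ge\alpha D^4$ in \eqref{eq:mono}. Put $\pi=\Prob[F\le-\tau/2]$. By oddness, $F$ vanishes when one set is all $1$, another is all $-1$ and the rest are $0$. So $F\le-\tau$ when all entries outside the signal set equal $-1$, and $\pi\ge(q/2)^D$.

Any input with $|F|<\tau/2$ thus has an entry outside the signal set that can be lowered by $1$. Lowering it gives $F\le-\tau/2$ and multiplies the probability by at least $q/2$. Each result arises from at most $D$ inputs, so $\Prob[|F|<\tau/2]\le2D\pi/q\le D^2\pi$.

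Now $\alpha\,\partial_\alpha F=pF-(p-1)\nu\alpha Ds\le p(F+\alpha)$. The function $g\cdot(F+\alpha)$ is at most $-\tau/8$ for $F\le-\tau/2$, at most $2\alpha$ for $|F|<\tau/2$, and at most $e^{-\tau/4}$ for $F\ge\tau/2$. Hence
\[
\alpha\dot\alpha/p\le\pi(2\alpha D^2-\tau/8)+e^{-\tau/4}<0.\qedhere
\]
\end{proof}

\subsection{Counting on a typical input}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
On $\cR$ the softmax denominator is $\Theta(D)$. So $\Xi=\Theta(1)$, $\Gamma=\Theta(e^\gamma)$, $\Lambda=\Theta(e^\beta)$ and
\[
(\log d)^{\omega(1)}\le M\le D^{1/2+o(1)}.
\]
In particular $\kappa\ge G|\alpha|^p/D$. All integrands are polynomially bounded, so atypical inputs contribute a negligible amount by \eqref{eq:typ}.

Fix a typical $\bm z$. The entries outside the set of $i$ contribute $O(K)$ to $h_i$ and $\bar h_i$. Hence both equal $(1+o(1))M$ on the signal set. Moreover, $\bar h_i=O(M)$ for the at most $KC$ indices whose set contains a nonzero entry, and $\bar h_i=O(K)$ for the others. Thus
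\begin{equation}\label{eq:bulk}
\sum_i(\bar h_i+K)^p=O(KCM^p+DK^p)=o(DM^{p-1}/\log d).
\end{equation}

(a) Sum $h_i^{p-1}(z_j-h_i/D)$ over the $D(C-1)$ ordered pairs $i\ne j$ that share a set.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item[--] The terms $h_i^{p-1}z_j$ in the signal set give $(1+o(1))C^2M^{p-1}$.
\item[--] At most $KC$ pairs have $z_j$ as the only nonzero entry of their set. For these, $\bar h_i=\Gamma+O(K)=O(M/C)$. They give $O(KC^{2-p}M^{p-1})$.
\item[--] At most $C^{3/2}$ pairs have $z_j$ crowded. They give $O(C^{3/2}M^{p-1})$.
\item[--] The terms $h_i^p/D$ give $o(CM^{p-1})$ by \eqref{eq:bulk}.
\end{itemize}
Since $K=o(C^p)$, the average over these pairs is $(1+o(1))M^{p-1}C/D$. The same count applies to $\bar h_i^{p-1}(|z_j|+\bar h_i/D)$. Over the $D(D-C)$ pairs in different sets, the sum of the latter expression is at most $\sum_i\bar h_i^{p-1}(K+\bar h_i)$. Its average is therefore $o(M^{p-1}/(D\log d))$ by \eqref{eq:bulk}. Multiplying these averages by $g$, taking expectations and using \eqref{eq:grad} proves (a).

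(b) Now $\Lambda\le\Gamma$ and $M\ge\sqrt D$. The sets with exactly one nonzero entry contain at most $KC$ indices, with $\bar h_i=O(M/C)$. The sets with crowded entries contain at most $C^{3/2}$ indices, with $\bar h_i=O(M/\sqrt C)$. So the indices outside the signal set contribute
\[
O\big(KC^{1-p}M^p+C^{(3-p)/2}M^p+DK^p\big)=o(CM^p)
\]
to $\sum_ih_i^p$. Also $\nu D|s|\le D^{2-3p}=o(\alpha^{p-1})$. Hence
\[
F=(1+o(1))C\alpha^pM^p,\qquad\partial_\alpha F=(p+o(1))C\alpha^{p-1}M^p.
\]
The second formula gives $\dot\alpha\ge D\kappa/\alpha-\negl$, which settles the case $\alpha\le1$. If $\alpha\ge1$, the first gives $F\ge D$ on typical inputs. Then $G$ and $\kappa$ are negligible, and both claims follow.
\end{proof}

\subsection{Convergence of the population loss}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
By induction on $n$, we may assume that $\bth_t\in\cR$ for $t<n$. Each step then has length at most $1/Q$. Since $\eta T\le\poly(d)$, the negligible errors of Lemma~\ref{lem:count} have total effect $o(1)$.

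\emph{Leaving the origin.} Let $t_0$ be the first time with $\alpha_t>D^{-3}$, or $n$ if there is none. Whenever $|\alpha_t|\le D^{-3}$, Lemma~\ref{lem:alpha} and $\|\bm e_t\|\le2\delta\le\nu/2$ give
\begin{equation}\label{eq:up}
\alpha_{t+1}-\alpha_t\ge\eta(\nu+\alpha_t^{p-1})/2.
\end{equation}
So $\sum_{t<t_0}\eta(\nu+\alpha_t^{p-1})=o(1)$. In particular, $\eta t_0\le1/\nu$ and $\sum_{t<t_0}\eta\|\bm e_t\|=o(1)$. While $t<t_0$ and $\gamma_t\le1$, we have $M_t=D^{o(1)}$ and hence $\kappa_t\le\alpha_t^{p-1}$. By Lemma~\ref{lem:count}(a), $\gamma_t$ therefore remains $o(1)$ up to time $t_0$, and $\sum_{t<t_0}\eta\kappa_t=o(1)$.

Once $\alpha$ has exceeded $D^{-3}$, \eqref{eq:up} keeps it above $D^{-3}/2$. Consequently,
\begin{equation}\label{eq:Gk}
G_t\le2^pD^{3p+1}\kappa_t,\qquad\|\bm e_t\|\le o(\kappa_t)+\delta/(\eta T)\qquad(t_0\le t<n).
\end{equation}

\emph{The telescoping sum.} Lemma~\ref{lem:count}(a) now gives, for $m\le m'\le n$,
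\begin{equation}\label{eq:tel}
\gamma_{m'}-\gamma_m=(p+o(1))\sum_{m\le t<m'}\eta\kappa_t+o(1).
\end{equation}
Since $\gamma_n\le\frac12\log D+2$, the first bound in \eqref{eq:sums} follows. By \eqref{eq:Gk}, the second sum is at most $1+1/\nu+O(D^{3p+1}\log d)\le Q$.

For the third sum, times with $|\alpha_t|\le\nu$ contribute at most $\nu\eta t_0\le1$. At the other times before $t_0$, we have $\nu<\alpha_t<1$ and $\alpha_{t+1}\ge\alpha_t(1+\eta\alpha_t^{p-2}/2)$, so they contribute $O(\log(1/\nu))$. From $t_0$ on, $G_t\alpha_t^{p-2}\le4D^7\kappa_t$. This proves \eqref{eq:sums}.

\emph{Staying in $\cR$.} The total error is $\sum_{t<n}\eta\|\bm e_t\|\le\delta Q=o(1)$. Hence $\alpha_n\le D^2+o(1)$ by Lemma~\ref{lem:alpha}, $\rho_n=o(1)$ by Lemma~\ref{lem:count}(a) and \eqref{eq:sums}, and $\gamma_n\ge-o(1)$ by \eqref{eq:tel}.

Suppose that $\gamma$ first reaches $\frac12\log D$ at a time $m\le n$. Then $m>t_0$, and by \eqref{eq:tel} Lemma~\ref{lem:count}(b) applies from $m$ on. Over any later interval, $\alpha$ gains at least $D\sum\eta\kappa_t-o(1)$. The steps from $m$ until $\alpha$ exceeds $2$ thus contribute at most $3/D$ to $\sum\eta\kappa_t$. Afterwards $\alpha$ stays above $1$ and $\kappa_t$ is negligible. By \eqref{eq:tel}, $\gamma_n\le\frac12\log D+o(1)$. So $\bth_n\in\cR$.

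\emph{The final loss.} Let $n=T$. Then $t_0<T$, so $\alpha_T\ge D^{-3}/2$. By \eqref{eq:sums}, some $m<T$ has $G_m\le Q/(\eta T)\le Q^{-3}$. Since $\log(1+e^{-F})\le2(1+|F|)g$, we get $\cL(\bth_m)\le4Q^{-2}$. As $\eta Q\le1$, Taylor's formula gives
\[
\cL(\bth_{t+1})\le\cL(\bth_t)-\tfrac\eta2\|\nabla\cL(\bth_t)\|^2+\tfrac\eta2\|\bm e_t\|^2.
\]
Thus $\cL(\bth_T)\le4Q^{-2}+\delta^2Q\le1/Q$.
\end{proof}

\subsection{A small loss separates the logits}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
The sum $U=s-C$ of the entries outside the signal set has variance $(1-o(1))k=\Omega(C^2)$. By the central limit theorem, $U\le-2^pC$ with probability $\Omega(1)$. A crowded entry exists with probability at most $LC^2q^2=o(1)$, and $\Prob[F\le1]=O(\cL)=o(1)$. So some typical input has no crowded entry, $U\le-2^pC$ and $F>1$.

On this input, the entries outside the set of $i$ contribute at most $\Xi(s+1)\le-\Xi$ to $h_i$. At least $D/2$ indices lie in sets with no nonzero entry, and the linear part of $F$ is negative. Therefore
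\begin{equation}\label{eq:static}
F\le\alpha^p\Big[CM^p+U\big(\Lambda^p+(C-1)\Gamma^p\big)-D\Xi^p/2\Big].
\end{equation}
Since $F>1$, we obtain
\[
M>2\Lambda,\qquad D\Xi^p<2CM^p,\qquad C(\alpha M)^p>1.
\]
The first inequality gives $M<2C\Gamma$. The second then gives $\Xi/\Gamma\le2C(2C/D)^{1/p}\le D^{-1/(2p)}$, and the third gives $\alpha\Gamma\ge C^{-2}$.
\end{proof}

\subsection{The diagonal at late times}

We use the Poincar\'e inequality on the cube \cite[Section~2.3]{odonnell}. For a real function $f$ of independent uniform signs, it states that $\operatorname{Var}f\le\frac14\sum_\ell\E(f_\ell^+-f_\ell^-)^2$, where $f_\ell^\pm$ is $f$ with sign $\ell$ set to $\pm1$.

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Given that a specified set other than the signal set is all $-1$, the law of $F$ is symmetric. Hence $G\ge\frac12(q/2)^C$. By \eqref{eq:typ}, it follows that $\Prob[\|\bm z\|_1>K]=G\cdot\negl$.

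\emph{Reduction to single sets.} Let $n_\ell=\sum_{j\in\cS_\ell}z_j$ and $r=1-\Lambda/\Gamma\in[\frac12,1]$. For $i\in\cS_\ell$,
\[
x_i:=h_i/\Gamma=n_\ell-rz_i+(\Xi/\Gamma)(s-n_\ell).
\]
By \eqref{eq:grad} and averaging over pairs, $\dot\beta/\Lambda-\dot\gamma/\Gamma$ is a positive multiple of
\begin{equation}\label{eq:psi}
\E\Big[g\sum_\ell\sum_{\{i,j\}\subset\cS_\ell}(x_i^{p-1}-x_j^{p-1})(z_i-z_j)\Big].
\end{equation}
Let $\psi_\ell$ be the inner sum with $x_i$ replaced by $n_\ell-rz_i$. By Lemma~\ref{lem:static}, this replacement changes \eqref{eq:psi} by at most $GD^{-1/(2p)}\polylog(d)$. It suffices to show that $\E[g\sum_\ell\psi_\ell]\ge G/\polylog(d)$.

Call $\cS_\ell$ \emph{partial} if $0<|n_\ell|<C$. The function $\psi_\ell$ is odd and symmetric in the entries of $\cS_\ell$, so it vanishes when $n_\ell=0$. It also vanishes when $|n_\ell|=C$. If $0<n_\ell<C$, all $n_\ell-rz_i$ are nonnegative, so each pair with $z_i\ne z_j$ contributes at most $-r^{p-1}$. Thus $\psi_\ell\le-2^{1-p}$ in that case.

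Condition on everything except an overall sign on each partial set, and write $\E'$ for the conditional expectation. The signs $\varepsilon_\ell=\operatorname{sign}(n_\ell)$ are independent and uniform. Up to a permutation of $\cS_\ell$, changing $\varepsilon_\ell$ from $-1$ to $1$ turns $|n_\ell|$ entries from $-1$ into $1$. By \eqref{eq:mono} and Lemma~\ref{lem:static}, this raises $F$ by at least $\tau\ge C^{-2p}$. So $g_\ell^-\ge g_\ell^+$, and
\begin{equation}\label{eq:inf}
\E'\Big[g\sum_\ell\psi_\ell\Big]\ge2^{-p}I,\qquad I:=\sum_{\ell\text{ partial}}\E'[g_\ell^--g_\ell^+]\ge0.
\end{equation}

\emph{A lower bound on $I$.} Let $\mathcal E$ be the event that some set is partial and at most one set is all $-1$. On $\mathcal E$, there are at least as many all-$1$ sets as all-$(-1)$ sets. So $-\bm z(-\bm\varepsilon)\le\bm z(\bm\varepsilon)$ entrywise, after a permutation that preserves the partition. This gives $F(\bm\varepsilon)+F(-\bm\varepsilon)\ge0$, and hence $\E'g\le\frac12$. For any partial set $\cS_\ell$,
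\[
g(1-g)\le g_\ell^-(1-g_\ell^+)=\frac{g_\ell^--g_\ell^+}{1-e^{F_\ell^--F_\ell^+}}\le\frac{g_\ell^--g_\ell^+}{1-e^{-\tau}}.
\]
With the Poincar\'e inequality, we conclude that on $\mathcal E$,
\begin{equation}\label{eq:poin}
\tfrac12\E'g\le\E'g\,(1-\E'g)=\E'[g(1-g)]+\operatorname{Var}'g\le\frac I{1-e^{-\tau}}+I=O(C^{2p})\,I.
\end{equation}

\emph{The event $\mathcal E$ carries most of $G$.} Two sets are all $-1$ with probability at most $L^2(q/2)^{2C}=o(G)$. Next, take an input with no partial set and $\|\bm z\|_1\le K$. Insert a $-1$ at any of the at least $D/2$ positions whose set has no nonzero entry. This does not decrease $g$, and multiplies the probability by at least $q/2$. The result determines both the input and the position. Such inputs therefore contribute at most $4G/k=o(G)$ to $G$.

So $\E[g\mathbf 1_{\mathcal E}]\ge G/2$. Now \eqref{eq:inf} and \eqref{eq:poin} give $\E[g\sum_\ell\psi_\ell]=\Omega(G/C^{2p})$, as required.
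\end{proof}

\section{Proofs for the realistic process}\label{app:real}

\subsection{Negative curvature}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Take a direction $(\bm B,\bm u)\in\Sigma^\perp$, so that $B_{ii}=0$ and $\bm u\perp\bm w^*$. Convexity of the logistic loss gives $\nabla^2\cL\succeq-\E[g\nabla^2F]$. On $\Sigma$, $g$ does not depend on the $\bm\xi_j$. The mixed derivative $\partial_{\bm B}\partial_{\bm u}F$ is linear in them, so it contributes $0$. Since $|h_i|\le D$ and $\sum_jW_{ij}^2\le D^2$,
\[
\E[g\,\partial_{\bm u}^2F]=\frac{\|\bm u\|^2}d\,\E\Big[g\sum_{i,j}\sigma''(\alpha h_i)W_{ij}^2\Big]\le p^2G|\alpha|^{p-2}\frac{D^{p+1}}d\|\bm u\|^2.
\]

In the direction $\bm B$, the linear part of $\sigma$ contributes $\nu\alpha\sum_{i,j}\partial_{\bm B}^2W_{ij}\,\E[gz_j]$. This is $0$, because $\E[gz_j]$ does not depend on $j$ and the row sums of $\bm W$ are constant.

For the power part, fix $i$. Let $\mu_1$ and $\mu_2$ be the first two moments of $(B_{ij})_j$ under the weights $W_{ij}/D$. Then
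\[
\partial_{\bm B}W_{ij}=W_{ij}(B_{ij}-\mu_1),\qquad\partial_{\bm B}^2W_{ij}=W_{ij}\big[(B_{ij}-\mu_1)^2-(\mu_2-\mu_1^2)\big].
\]
Put
\[
Y_i=\sum_jW_{ij}|z_j|(B_{ij}^2+\mu_2)=\sum_jW_{ij}\big(|z_j|+\bar h_i/D\big)B_{ij}^2.
\]
Since $\mu_1^2\le\mu_2$, we have $|\partial_{\bm B}^2h_i|\le2Y_i$, and Cauchy--Schwarz gives $(\partial_{\bm B}h_i)^2\le2\bar h_iY_i$. Hence $|\partial_{\bm B}^2(h_i^p)|\le2p^2\bar h_i^{p-1}Y_i$, and
\[
\E[g\,\partial_{\bm B}^2F]\le2p^2\sum_{i\ne j}H_{ij}B_{ij}^2.
\]
Lemma~\ref{lem:count}(a) finishes the proof.
\end{proof}

\subsection{The iterates stay close to the symmetric subspace}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\emph{Sampling error.} With probability $1-\negl$, the initialization satisfies $\|\widehat\bth_0\|\le Q\omega_0$, and
\[
\sup_{\|\bth\|\le3D^2}\|\nabla\widehat\cL(\bth)-\nabla\cL(\bth)\|\le\zeta:=Q^3/\sqrt N.
\]
For the second bound, restrict the gradient of each sample to the event that all $\|\bm\xi_j\|\le2$. This event fails with probability $e^{-\Omega(d)}$. So the restriction changes the mean negligibly, and with probability $1-\negl$ it changes no sample. The restricted gradient is bounded by $Q$ and is $Q$-Lipschitz in $\bth$. The ball has an $N^{-1}$-net of log-cardinality $O((d+D^2)\log d)$. Hoeffding's inequality for each coordinate and a union bound over the net give the deviation $O(Q(d+D^2)\sqrt{\log d/N})\le\zeta$.

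\emph{Induction.} Write the iterates as $\widehat\bth_t=\bth_t+\bDe_t$, with $\bth_t\in\Sigma$ and $\bDe_t\in\Sigma^\perp$. We claim that $\bth_n\in\cR$ and $\|\bDe_n\|\le\delta$ for all $n\le T$. For large $c$ we have $Q\omega_0\le\delta$, which settles $n=0$, and $\eta T\zeta\le Q^3d^{-c/2}\le\delta/2$.

Assume the claim for all $t<n$. If all $\|\bm\xi_j\|\le2$, then $F$ changes by at most $Q\delta\le1$ between $\bth_t$ and $\widehat\bth_t$, so $g$ changes by a factor of at most $e$. The third derivative of $\cL$ on this segment is therefore at most $eQG_t+\negl$. By Taylor's formula,
\[
\nabla\widehat\cL(\widehat\bth_t)=\nabla\cL(\bth_t)+\nabla^2\cL(\bth_t)\bDe_t+\bm r_t,\qquad
\|\bm r_t\|\le2Q\widetilde G_t\|\bDe_t\|^2+\zeta\le\delta\widetilde G_t.
\]
The first term lies in $\Sigma$ and the second in $\Sigma^\perp$. Projecting onto $\Sigma$, we see that Proposition~\ref{prop:dyn} applies to $\bth_0,\dots,\bth_n$. In particular $\bth_n\in\cR$. Projecting onto $\Sigma^\perp$, and using Lemma~\ref{lem:curv} with $\eta\|\nabla^2\cL\|\le1$, we get
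\[
\|\bDe_{t+1}\|\le\big(1+\eta\lambda_t+2Q\delta\,\eta\widetilde G_t\big)\|\bDe_t\|+\eta\zeta.
\]
By \eqref{eq:sums} and $d\ge D^{p+8}$, the product of these factors is at most $d^{c_1}$, with $c_1$ independent of $c$ and $T$. So, for large $c$,
\[
\|\bDe_n\|\le d^{c_1}\big(Qd^{-c}+Q^3d^{-c/2}\big)\le\delta,
\]
which proves the claim.

\emph{Conclusion.} Proposition~\ref{prop:dyn} gives $\alpha_T>0$, $\rho_T\le1$ and $\cL(\bth_T)\le1/Q$. By Lemma~\ref{lem:static}, $\min(\beta,\gamma_T)\ge\rho_T+1$. Every logit of $\widehat\bth_T$ is within $\delta$ of the corresponding logit of $\bth_T$, so patch association holds. Finally, $\cL(\widehat\bth_T)\le1/Q+Q\delta\le2/Q$, and \eqref{eq:err} bounds the error by $1/d$.
\end{proof}

\section{Justification of the condition on the noise level}\label{app:need}

Theorem~\ref{thm:ideal} cannot hold for every polynomial $k=\poly(C)$. Suppose that $k\ge C^{2p}$. With probability $\Omega(1)$, the input is typical, has no crowded entry and satisfies $U\le-C^p$. By convexity, $\Lambda^p+(C-1)\Gamma^p\ge C^{1-p}M^p$. So \eqref{eq:static} gives $F<0$ on such an input, for every $\bth\in\Sigma$ with $\alpha>0$. The idealized iterates have $\alpha>0$ by Lemma~\ref{lem:alpha}, whose proof does not use $K=o(C^p)$. Their error is therefore $\Omega(1)$ at all times.

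\end{document}
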